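# The algorithmic threshold of sparse perceptrons with $q$-state synapses at low load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a regularization term can be made when a perceptron with $N$ synapses, each with $q=2Q+1$ states symmetric about zero, must store $\alpha N$ random binary patterns without error. We work in the limit $N\to\infty$ followed by $\alpha\to0$. For every such alphabet and every symmetric separable penalty that is zero only at zero, we determine the exact value reachable by noise-stable algorithms. The lower bound places no limit on running time, and it is matched by an algorithm that reads the data once. For integer weights and any concave prior of this kind, stable algorithms miss the optimum by a factor of at least $9/8$, however large $q$ is. For the $l_0$ penalty the gap is positive for every $q$, but closes as $Q\to\infty$ at the rate $(m^2/6)\ln Q/Q^2$, where $m\approx0.903$ is an explicit Gaussian integral. Unevenly spaced states remove the logarithm and can do no better in order. We do not prove that reinforced Max-Sum is itself noise-stable.

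## I. Introduction

Training a perceptron with discrete synapses means searching a finite set for a weight vector that reproduces given labels. When there are few patterns, many vectors do so, and a regularization term is used to prefer sparse ones. One may then ask how cheap the best solution is, and how cheap a solution an algorithm can find.

Baldassi and Braunstein [1] addressed this problem with a reinforced Max-Sum algorithm for weights with $q$ evenly spaced states. Their node update takes time $O(N\log N)$ if the prior is concave, and quadratic time otherwise. The fast update thus covers $l_1$ regularization for all $q$, and $l_0$ regularization for $q=3$ but not for $q\ge5$. For ternary weights they measured the fraction of non-zero synapses found, with no lower bound to compare it to.

For unregularized binary weights the algorithmic question is now much better understood. Kim and Roche [2], and later Li, Schramm and Zhou [3], gave provable algorithms at small load. Jo and Lee [4] characterized the threshold of online algorithms by a Brownian control problem. Huang and Sellke [5] introduced trees of correlated instances to prove tight bounds for Lipschitz algorithms, and with Sun [6] they treated the spherical and Ising perceptrons. With Gaussian patterns, the threshold of regular algorithms for the binary perceptron is determined in [7]. It is about $0.7624$, and it is also a threshold for noise sensitivity [8]. For sparse real weights, a replica estimate of the capacity is given in [9]. To our knowledge, none of these works determines how the algorithmic threshold depends on the number of states or on the prior.

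Here we determine both dependences in the low-load limit, for noise-stable algorithms. The outcome distinguishes the two kinds of prior in [1]. With a concave prior, adding states never brings stable algorithms within a factor $9/8$ of the optimum. With the $l_0$ prior, adding states closes the gap, and we find the rate with its leading constant.

Our algorithm uses the same kind of online steering as [4], and its last stage adapts [2]. The lower bound uses the trees of [5], and a Ramsey argument in the spirit of [10]. It then constructs a nonnegative combination of the constraints that some leaf of the tree must violate. The tension between a total entropy budget and a budget per unit time also appears in [11].

Sec. II gives the model and the results. Sec. III proves the lower bound and Sec. IV presents the algorithm. Sec. V evaluates the threshold. The longer technical arguments are in the Appendix.

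## II. The network model

The patterns $\xi^\mu\in\{\pm1\}^N$ and labels $\sigma^\mu\in\{\pm1\}$, for $\mu\le M=\lfloor\alpha N\rfloor$, have independent unbiased entries. Fix a set $\mathcal W\subset(0,\infty)$ of $Q$ magnitudes, with extremes $w_-$ and $w_+$. Each weight $W_i$ is $0$ or $\pm w$ with $w\in\mathcal W$. The evenly spaced case is $\mathcal W=\{1,\dots,Q\}$.

A *solution* satisfies $\operatorname{sign}(W\cdot\xi^\mu)=\sigma^\mu$ for all $\mu$, with $\operatorname{sign}0=1$. Put $A_{\mu i}=\sigma^\mu\xi^\mu_i$. Every solution has $AW\ge0$, and $AW>0$ is sufficient.

Fix a penalty $\gamma:\mathcal W\to(0,\infty)$ and set $\gamma(0)=0$. The prior in the sense of [1] is $-\gamma(|W_i|)$. We use the normalization
$$\operatorname{cost}(W)=\frac{L}{\alpha N}\sum_i\gamma(|W_i|),\qquad L=\ln\frac1\alpha .$$
"With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $\alpha$. Our benchmark is a moment computation, given in Appendix C.

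**Proposition 1.** Let $c_{\rm opt}=\ln2\cdot\min_{\mathcal W}\gamma$. If $c<c_{\rm opt}$ and $\alpha$ is small, w.h.p. no solution has cost at most $c$. If $c>c_{\rm opt}$, the probability that one exists tends to $1$ as $N\to\infty$ and then $\alpha\to0$.

An *algorithm* is a sequence of measurable maps $W(A,\omega)$, where the seed $\omega$ is independent of $A$ and may include the labels. Let $A^\varepsilon$ be obtained by resampling each entry of $A$ with probability $\varepsilon$. The algorithm is *stable* if
$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac1N\,\mathbb E\,|W(A,\omega)-W(A^\varepsilon,\omega)|^2=0 .$$
Here $|\cdot|$ is the Euclidean norm. We assume no bound on running time and no concentration of the output.

Let $B$ be a Brownian motion on $[0,1]$. For a square-integrable function $Z$ of $B$, let $Z_s$ be its conditional expectation given the path up to time $s$. We write $\|\cdot\|$ for the $L^2$ norm.

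A *profile* consists of a number $\beta>0$ and a nonincreasing function $w:[0,1]\to\mathcal W$. We put $a(s)=\beta/w(s)$ and call the profile *feasible* if
$$-\mathbb E[ZB_1]\le\int_0^1a(s)\,\|Z_s\|\,ds\qquad\text{for all }Z\ge0. \tag{1}$$
By duality, this says that a drift of root mean square $a(s)$ can steer $B_1$ arbitrarily close to the positive half-line. Define
$$c_*=\inf_{\text{feasible}}\ \frac12\int_0^1\gamma(w(s))\,a(s)^2\,ds .$$

**Theorem 2.** Fix $\mathcal W$, $\gamma$ and $c\ne c_*$. There is $\alpha_0>0$ such that for every $\alpha<\alpha_0$:

- (a) If $c<c_*$, every stable algorithm finds a solution of cost at most $c$ with probability tending to $0$.
- (b) If $c>c_*$, a stable algorithm finds one w.h.p., in one pass over the columns of $A$ and $O(MN)$ arithmetic operations.

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $m=\int\varphi^2/\Phi\approx0.903$.

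**Theorem 3.** In the following cases $c_{\rm opt}=\ln2$.

- (a) If $\mathcal W=\{1,\dots,Q\}$ and the prior is concave with $\gamma(1)=1$, then $\frac98\ln2\le c_*\le2$ for every $Q$.
- (b) If $\mathcal W=\{1,\dots,Q\}$ and $\gamma\equiv1$, then as $Q\to\infty$
$$c_*=\ln2+\Big(\frac{m^2}6+o(1)\Big)\frac{\ln Q}{Q^2}.$$
- (c) If $\gamma\equiv1$, every set of $Q$ magnitudes has $c_*\ge\ln2+c_0Q^{-2}$, for an absolute constant $c_0>0$. The set $\{k^{3/2}:1\le k\le Q\}$ has $c_*=\ln2+O(Q^{-2})$.

## III. The lower bound

### A. A tree of solutions

Consider an $R$-ary tree of depth $n$. For leaves $u,v$, let $u|j$ be the ancestor of $u$ at depth $j$, and let $u\wedge v$ be the depth of their last common ancestor.

Given a partition $G_0,\dots,G_n$ of the rows, give each node at depth $j$ an independent copy of the rows in $G_j$. The rows on the path to $u$ form an instance $A^u$. All the rows together form a matrix $\mathbf A$.

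**Lemma 4.** Let $\alpha$ be small and $K\ge1$ an integer. Suppose a stable algorithm finds a solution of cost at most $c$ with probability not tending to $0$. Then, along a subsequence of $N$, there are:

- a deterministic stable algorithm $W$;
- a depth $n$ and partitions with $(|G_0|+\dots+|G_j|)/M\to t_j$, where $t_0=0$;
- numbers $0\le s_0\le\dots\le s_n=1$ with $s_j-s_{j-1}\le1/K$;
- densities $\rho_w\ge0$ with $\rho:=\sum\rho_w\ge\alpha/(2L)$ and $\sum\gamma(w)\rho_w\le c\alpha/L$,

such that the following holds, with $S=\sum w^2\rho_w$ and $W^u=W(A^u)$. For every $R$ and $\zeta>0$, with probability not tending to $0$, all leaves satisfy
$$A^uW^u\ge0,\qquad\Big|\frac{W^u\cdot W^v}N-Ss_{u\wedge v}\Big|\le\zeta,\qquad\Big|\frac{\#\{i:|W_i^u|=w\}}N-\rho_w\Big|\le\zeta. \tag{2}$$

The proof is in Appendix A.

### B. Cavity fields

Let $\mathbb E_e$, $\mathbb E_\mu$ and $\mathbb E^i$ denote averages over the entry $e$, the row $\mu$ and the column $i$ of $\mathbf A$. For a function $f$ of $\mathbf A$, put $I(f)=\sum_e\mathbb E|f-\mathbb E_ef|^2$. Call a vector-valued $f$ *tame* if its entries are bounded by a constant and $I(f)=O(N^{1.1})$.

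For $V$ indexed by columns and $z$ indexed by rows, define the cavity fields
$$Y_\mu(V)=\frac1{\sqrt N}\sum_i\mathbf A_{\mu i}\,\mathbb E_\mu V_i,\qquad H_i(z)=\frac1{\sqrt N}\sum_\mu\mathbf A_{\mu i}\,\mathbb E^iz_\mu .$$

**Lemma 5.** Consider finitely many tame vectors $V^k$ and $z^k$.

- (i) Over any deterministic set of $\Theta(N)$ rows, the empirical law of $(Y_\mu(V^k))_k$ approaches the centered Gaussian law with covariance $V^k\cdot V^l/N$. The convergence is in 2-Wasserstein distance, in probability. The same holds over the columns for $(H_i(z^k))_k$, with covariance $z^k\cdot z^l/N$.
- (ii) If $F$ is bounded and Lipschitz, the vector with entries $F\big((Y_\mu(V^k))_k\big)$ is tame.
- (iii) For tame $z$ and $V$, we have $N^{-1/2}z\cdot\mathbf AV=z\cdot Y(V)+V\cdot H(z)+o(N)$ in probability.

The proof is in Appendix B.

We apply the lemma to the smoothed output $V(A)=\mathbb E[W(A^\varepsilon)\mid A]$ with $\varepsilon=N^{-0.1}$. The Fourier expansion on the cube gives $I(V)\le w_+^2N/\varepsilon$, so $V$ is tame. Stability gives $\mathbb E|V-W|^2=o(N)$.

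### C. Proof of Theorem 2(a)

Take the objects of Lemma 4. The event (2) has probability bounded below along a subsequence, while the other estimates we use hold w.h.p. We may therefore fix realizations on which all of them hold. Below, $o(1)$ vanishes as $N\to\infty$, $\zeta\to0$ and $R\to\infty$, in this order.

**Combining the constraints.** Fix $Z\ge0$. Let $F=F(B_{s_0},\dots,B_{s_n})\ge0$ be a bounded Lipschitz approximation in $L^2$ of $\mathbb E[Z\mid B_{s_0},\dots,B_{s_n}]$, and put $y_j=\|F_{s_j}\|$. Up to the approximation error, which we send to zero at the end, $y_j\le\|Z_{s_j}\|$ and $\mathbb E[FB_1]=\mathbb E[ZB_1]$.

Let $V^{u|j}$ be the average of $V(A^v)$ over the leaves $v$ below $u|j$. Define
$$z^u_\mu=F\Big(S^{-1/2}Y_\mu(V^{u|0}),\dots,S^{-1/2}Y_\mu(V^{u|n})\Big)$$
on the rows of $A^u$, and $z^u_\mu=0$ on the other rows. This vector is nonnegative and tame.

By (2),
$$V^{u|j}\cdot V^{v|k}/N=S\,s_{\min(j,k,u\wedge v)}+o(1).$$
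By Lemma 5(i), the arguments of $F$ for $u$ and $v$ are therefore distributed as two Brownian paths that separate at time $s_{u\wedge v}$. The two instances share a fraction $t_{u\wedge v}$ of their rows. Hence
$$\frac{z^u\cdot Y(V^{u|n})}N=\alpha\sqrt S\,\mathbb E[FB_1]+o(1),\qquad\frac{z^u\cdot z^v}N=d_{u\wedge v}+o(1),$$
where $d_j=\alpha t_jy_j^2$.

We have $z^u\cdot\mathbf AW^u\ge0$. Since $\mathbf A$ has operator norm $O(\sqrt N)$, we may pass between $W$ and $V$ in Lemma 5(iii). Write $\langle\cdot\rangle$ for the average over a uniform pair $(i,u)$, and abbreviate $W=W_i^u$ and $H=H_i(z^u)$. We obtain
$$-\alpha\sqrt S\,\mathbb E[FB_1]\le\langle WH\rangle+o(1). \tag{3}$$

**When a synapse becomes likely.** For fixed $i$, let $\pi_j$, $\bar W_j$ and $\bar H_j$ be the averages of $\mathbf 1_{W\ne0}$, $W$ and $H$ over the leaves below $u|j$. These are martingales in $j$.

Choose a set $J$ of at most $K+1$ levels, containing $0$ and $n$, in which consecutive values of $s_j$ differ by at most $2/K$. Let $T$ be the first $j\in J$ with $\pi_j\ge1/K$. Then $T$ is finite whenever $W\ne0$, and optional stopping gives $\langle\mathbf 1_{T<\infty}\rangle\le K\rho+o(1)$.

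By Lemma 5(i), the fields $H_i(z^u)$ are asymptotically Gaussian over $i$, with covariance $d_{u\wedge v}$. Thus $\bar H_j$ is asymptotically Gaussian with variance $d_j$.

For $j<n$, all but a fraction $1/R$ of the pairs of leaves below a node of depth $j$ separate at that node. For such a pair, the two values of $H-\bar H_j$ have covariance $o(1)$. So the average of $(H-\bar H_j)^2$ below $u|j$ equals $d_n-d_j$, up to an error $o(1)$ in $L^1$. For $j=n$ this is trivial. The event $T=j$ depends only on $(i,u|j)$, so Cauchy–Schwarz gives
$$|\langle W(H-\bar H_T)\rangle|\le\sqrt{SK\rho\alpha}\,\|F\|+o(1).$$

Put $\ell=\sqrt{2\ln(1/\rho)}$. A standard Gaussian $g$ satisfies $\mathbb E(|g|-\ell)_+\le\rho$. Applying this at each level in $J$,
$$\langle|W\bar H_T|\rangle\le\ell\,\langle|W|\sqrt{d_T}\rangle+w_+(K+1)\rho\sqrt\alpha\,\|F\|+o(1).$$

Let $\langle\cdot\rangle_*$ be the average weighted by $W^2$. We have $d_0=0$, $d_j\le\alpha y_j^2$ and $\rho\le S/w_-^2$. So (3) becomes
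$$-\sqrt{\alpha/S}\;\mathbb E[FB_1]\le\ell\,\Big\langle\frac{y_T\mathbf 1_{T>0}}{|W|}\Big\rangle_*+CK\|F\|+o(1), \tag{4}$$
where $C$ depends only on $\mathcal W$.

**Rearrangement.** By Cauchy–Schwarz, $\bar W_j^2$ is at most $\pi_j$ times the average of $W^2$ below $u|j$. Also $\pi_j\le\mathbf 1_{T\le j}+1/K$ for $j\in J$, and $\langle\bar W_j^2\rangle=Ss_j+o(1)$. Therefore
$$\langle\mathbf 1_{T\le j}\rangle_*\ge s_j-1/K-o(1).$$
Under $\langle\cdot\rangle_*$, realize $T$ as a nondecreasing function of a uniform variable $U\in[0,1]$. The last inequality shows that $T>0$ implies $s_T\le U+4/K$.

Let $w(s)$ be the nonincreasing function that takes each value $w$ on an interval of length $w^2\rho_w/S$. In the limit, $|W|$ has the law of $w(U)$. Both $1/w(s)$ and $\|Z_s\|$ are nondecreasing. By the rearrangement inequality, and up to the errors being sent to zero, the average in (4) is at most
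$$\int_0^1\frac{\|Z_{\min(1,s+4/K)}\|}{w(s)}\,ds\le\int_0^1\frac{\|Z_s\|}{w(s)}\,ds+\frac{4\|Z\|}{Kw_-}.$$

Set $\beta^2=2LS/\alpha$ and $K=\lceil L^{1/4}\rceil$. Lemma 4 gives $\frac12\beta^2\int\gamma(w)/w^2\le c$. It also shows that $\beta$ is bounded above and below, and that $\ell\sim\sqrt{2L}$ as $\alpha\to0$. We have proved, for every $Z\ge0$,
$$-\mathbb E[ZB_1]\le\frac{\ell}{\sqrt{2L}}\int_0^1\frac\beta{w(s)}\,\|Z_s\|\,ds+O(L^{-1/4})\|Z\| .$$

Suppose stable algorithms succeed, with probability not tending to $0$, along a sequence $\alpha\to0$. Pass to a subsequence on which $\beta$ and the step lengths of $w$ converge. The limiting profile satisfies (1) and has cost at most $c$. Hence $c\ge c_*$. ∎

## IV. The one-pass algorithm

We now prove Theorem 2(b). Choose a feasible profile $(\beta,w)$ and numbers $\beta<\beta_1<\beta_2$ with $\frac12\beta_2^2\int\gamma(w)/w^2<c$. Put
$$S=\frac{\beta_2^2\,\alpha}{2L},\qquad\rho=\frac{2S}{w_-^2},\qquad2\Phi(-\tau)=\rho,\qquad\chi=\frac{2\varphi(\tau)}\rho .$$
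Then $\chi\sim\sqrt{2L}$ as $\alpha\to0$. We track the fields $x=AW/\sqrt{SN}$, starting from $W=0$, and write $|x|_M=|x|/\sqrt M$.

### A. One round

A round has a duration $\delta$, a magnitude $w$, and a requested drift $b\in\mathbb R^M$ that depends on earlier rounds. It first projects $b$ onto the ball $|b|_M\le\beta_1/w$ and sets $v=wb/(\chi\sqrt{SN})$. For small $\alpha$, the norm $|v|$ is bounded away from $1$.

The round reads $\lfloor\delta SN/(w^2\rho)\rfloor$ new columns. For each of them it draws an independent standard Gaussian $g_i$ and sets
$$h_i=\sum_\mu A_{\mu i}v_\mu+\sqrt{1-|v|^2}\,g_i,\qquad W_i=w\operatorname{sign}(h_i)\,\mathbf 1_{|h_i|>\tau}.$$
Rounds of total duration at most $2$ fit into $N$ columns.

Condition on the past, and suppose $\max_\mu|b_\mu|\le N^{0.4}$. Then $\max_\mu|v_\mu|\to0$. By the central limit theorem and the Gaussian term, the density of $h_i$ converges uniformly to $\varphi$, also after one or two summands are deleted. Consequently, uniformly in $b$ and in $\mu\ne\nu$,
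$$\mathbb P(W_i\ne0)=\rho+o(1),\qquad\mathbb E[W_iA_{\mu i}]=wv_\mu\big(2\varphi(\tau)+o(1)\big),\qquad\mathbb E[W_i^2A_{\mu i}A_{\nu i}]=o(1).$$

The round therefore adds $\delta b_\mu(1+o(1))+\eta_\mu$ to $x_\mu$, where $\eta_\mu$ is a sum of independent centered terms of size $O(N^{-1/2})$. For fixed $\delta$, the $\eta_\mu$ are asymptotically $\mathcal N(0,\delta)$ and pairwise independent, with bounded fourth moments. By Chebyshev's inequality, their empirical law converges in 2-Wasserstein distance to a Gaussian independent of the earlier rounds. The round adds $\frac12\beta_2^2\delta\gamma(w)/w^2+o(1)$ to the cost.

### B. Steering the fields

Call a drift *simple* if it satisfies three conditions:

- It is constant in time on the cells of a finite grid that contains the jumps of $w$.
- On each cell it is a bounded Lipschitz function of the earlier grid increments of $B$.
- It obeys $\|b_s\|\le a(s)$.

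The variables $B_1+\int b_s\,ds$ obtained from simple drifts form a convex set. Refining the grid shows that $\sup_b\mathbb E[Z\int b_s\,ds]=\int a\|Z_s\|\,ds$. If this set were at positive distance from the nonnegative cone of $L^2$, the Hahn–Banach theorem would give $Z\ge0$ violating (1). So for every $\delta_0>0$ there is a simple drift with $\|(B_1+\int b_s\,ds)_-\|<\delta_0$.

Put $\kappa=(\beta_1-\beta)/(2w_+)$. Run one round per cell, with magnitude $w(s)$ and drift $b+\kappa$. For each row, evaluate $b$ on its earlier increments minus the requested drifts. By induction, w.h.p. no projection is active and the empirical law of the rows converges to that of the controlled Brownian motion. Using also Bernstein's inequality, w.h.p. we end with
$$|(\kappa-x)_+|_M\le\delta_0,\qquad\max_\mu(\kappa-x_\mu)_+\le N^{1/3}. \tag{5}$$

### C. Removing the last errors

We claim that for every sufficiently small $\theta>0$, there is $\delta_0>0$, independent of $\alpha$, such that rounds of total duration at most $\theta$ turn (5) into $x>0$ w.h.p.

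Put $\delta_r=\theta2^{-r}$ and $\kappa_r=\sum_{k\ge r}\delta_k^{1/3}$, with $\theta$ small enough that $\kappa_1\le\kappa$. Round $r\ge1$ has duration $\delta_r$, magnitude $w_-$ and drift $2(\kappa_r-x)_+/\delta_r$. We stop after the first round with $\delta_r\le(\ln N)^{-6}$.

Call round $r$ *admissible* if the deficit $(\kappa_r-x)_+$ has $|\cdot|_M$-norm at most $\beta_1\delta_r/(2w_-)$ and entries at most $N^{1/3}$. Choose $\delta_0$ so that the first round is admissible.

After an admissible round we have $x\ge\kappa_r+\eta$, so the next deficit is at most $(-\delta_r^{1/3}-\eta)_+$. Bernstein's inequality gives, for large $N$,
$$\mathbb P(\eta_\mu<-y)\le\exp\big(-y\,\delta_r^{-2/3}/5\big)\qquad\text{for }y\ge\delta_r^{1/3}. \tag{6}$$
For small $\theta$, this bound on the deficit therefore has mean square at most $\exp(-\delta_r^{-1/3}/5)$, which is less than $(\beta_1\delta_{r+1}/2w_-)^2$.

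For each fixed $r$, the next round is then admissible w.h.p., by convergence of the empirical law. For all $r$, Markov's inequality bounds the probability that the norm condition fails by $O(\delta_r^{-2}e^{-\delta_r^{-1/3}/5})$. This is summable uniformly in $N$. The condition on the entries follows from (6) and a union bound. So w.h.p. all rounds are admissible.

In the last round, (6) gives $\eta_\mu\ge-\delta_r^{1/3}$ for all $\mu$, except with probability at most $Me^{-(\ln N)^2/5}$. Thus $x\ge\kappa_{r+1}>0$, proving the claim.

We choose $\theta$ so that the total cost remains below $c$, then $\delta_0$, and then the simple drift. Unread columns receive weight zero. The number of operations is $O(MN)$.

### D. Stability

Run the algorithm on $A$ and on $A^\varepsilon$ with the same $g_i$. W.h.p. the operator norms of $A$ and $A-A^\varepsilon$ are $O(\sqrt N)$ and $O(\sqrt{\varepsilon N})$ respectively [12]. The drift in any fixed round is a Lipschitz function of the earlier increments, and each $h_i$ has a bounded density.

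By induction over any fixed number of rounds, the normalized differences in $b$, $h$, $W$ and $x$ therefore tend to zero in probability as $N\to\infty$ and then $\varepsilon\to0$. The finishing rounds after the $r$-th touch at most $2^{-r}N$ columns. Letting $r\to\infty$ proves stability. ∎

## V. The threshold for $q$ states

### A. Two tools

**Conditioned Brownian motion.** Let $\psi(s,x)=\Phi(x/\sqrt{1-s})$, and solve
$$dX_s=b_s\,ds+dB_s,\qquad b_s=\partial_x\ln\psi(s,X_s),\qquad X_0=0 .$$
This is Brownian motion conditioned to end positive, and $b$ is its Föllmer drift [13]. The law of $X_s$ has density $2\psi(s,\cdot)$ with respect to that of $B_s$. Since $\partial_x\psi$ is space-time harmonic, $b_s$ is a positive martingale on $[0,1)$.

Put $f(s)=\|b_s\|$. A change of variables gives
$$f(s)^2=\sqrt{\frac2{\pi(1-s)}}\;\mathbb E\,\frac\varphi\Phi(B_s).$$
The function $\varphi/\Phi$ is convex [14], so $f(s)^2\sqrt{1-s}$ is nondecreasing. Hence $f$ increases from $v_0=\sqrt{2/\pi}$ to infinity. The image of Lebesgue measure under $f$ has a positive continuous density $\lambda$ on $[v_0,\infty)$, with
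$$\lambda(v)\sim\frac{8m^2}\pi\,v^{-5}\qquad(v\to\infty). \tag{7}$$

Itô's formula for $\ln\psi(s,X_s)$ gives $\int_0^1f^2=2\ln2$. Moreover,
$$\mathbb E\,\partial_x^2\ln\psi(s,X_s)=2\,\partial_x^2\psi(0,0)-f(s)^2=-f(s)^2,$$
so $-\mathbb E[b_tB_1]=\int_0^tf^2$. Take $Z=b_t$ in (1) and let $t\to1$. Every feasible profile then satisfies
$$\int af\ge\int f^2=2\ln2,\qquad\text{and hence}\qquad\frac12\int a^2\ge\ln2+\frac12\int(a-f)^2. \tag{8}$$

**Steering with a bounded budget.** Let $Z\ge0$ have mean $1$, and put $y=\int_0^1\|Z_s\|\,ds\ge1$. We claim that
$$|\mathbb E[ZB_1]|\le2\sqrt y. \tag{9}$$

By approximation, assume $Z$ is bounded above and away from zero. Write $dZ_s=\sigma_s\,dB_s$ and $\mathcal H(s)=\mathbb E[Z_s\ln Z_s]$. Then $(\mathbb E\sigma_s)^2\le\mathbb E[\sigma_s^2/Z_s]=2\mathcal H'(s)$, and Jensen's inequality gives $\|Z_s\|\ge e^{\mathcal H(s)/2}$. Therefore
$$|\mathbb E[ZB_1]|\le\int\sqrt{2\mathcal H'}\le\Big(\int2\mathcal H'e^{-\mathcal H/2}\Big)^{1/2}\Big(\int e^{\mathcal H/2}\Big)^{1/2}\le2\sqrt y .$$

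In particular, $a\equiv2$ is feasible. Let $\Lambda(x)=1/x$ for $x\ge1$, and $\Lambda(x)=2-x$ otherwise. Then $2\sqrt y-x\le\Lambda(x)y$, so for every $Z\ge0$,
$$-\mathbb E[Z(x+B_1)]\le\Lambda(x)\int_0^1\|Z_s\|\,ds. \tag{10}$$
We will also use that $\int\Lambda^2\Phi<\infty$.

### B. Concave priors

The profile $w\equiv1$, $\beta=2$ gives $c_*\le2$.

For the lower bound, concavity gives $\gamma(w)\ge w$. A profile therefore costs at least $\frac12\beta\int a=\frac12\beta^2\theta$, where $\theta=\int a/\beta\le1$. Since $a\le\beta$ and $f$ increases, (8) gives $2\ln2\le\beta\int_{1-\theta}^1f$.

On $[1-\theta,1]$, use the probability measure proportional to $(1-s)^{-1/2}ds$. Apply Chebyshev's association inequality to the decreasing function $(1-s)^{1/4}$ and the increasing function $(1-s)^{1/4}f(s)$, and then apply Cauchy–Schwarz. This gives
$$\Big(\int_{1-\theta}^1f\Big)^2\le\frac89\,\theta\int_{1-\theta}^1f^2\le\frac{16}9\,\theta\ln2 .$$
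Hence $\beta^2\theta\ge\frac94\ln2$, which proves Theorem 3(a). ∎

### C. The $l_0$ prior

**Lower bounds.** The function $a$ takes at most $Q$ values. By (8), $2(c_*-\ln2)$ is at least the least mean square error of quantizing the density $\lambda$ with the levels $\beta/w$, $w\in\mathcal W$, minimized over $\beta$. Since $\lambda$ is bounded below on $[v_0,v_0+1]$, this error is at least a constant times $Q^{-2}$. This is the lower bound in Theorem 3(c).

Now take the levels $a_k=\beta/k$. If $\beta$ stays bounded, or if $\beta\ge(1+\epsilon)v_0Q$ for a fixed $\epsilon>0$, the error is bounded away from zero. Otherwise, when $k$ and $\beta/k$ are both large, (7) shows that the interval $[a_{k+1},a_k]$ contributes
$$(1+o(1))\,\frac{(a_k-a_{k+1})^3\lambda(a_k)}{12}=(1+o(1))\,\frac{2m^2}{3\pi\beta^2k}. \tag{11}$$
These terms sum to $(1+o(1))\,2m^2\ln\beta/(3\pi\beta^2)$. The function $\ln\beta/\beta^2$ is eventually decreasing and $\beta\le(1+\epsilon)v_0Q$. Letting $\epsilon\to0$ gives the lower bound in Theorem 3(b).

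**Upper bounds.** We use the magnitudes $k^p$, with $p=1$ or $p=3/2$. Put $\beta=v_0Q^p$ and $a_k=\beta k^{-p}$, and define $\tau_k$ by $f(\tau_k)=a_k$. Thus $\tau_Q=0$. Fix a large absolute constant $k_0\ge4$.

Let $k_0\le k<Q$. On $[\tau_{k+1},\tau_k]$, let $a$ equal $a_{k+1}$ up to a switching time, and $a_k$ afterwards. Define $\nu(s)\ge-1$ by
$$(1+\nu)^2a_{k+1}^2+f^2-a_{k+1}^2=a^2 .$$
This is possible because $a_k^2\le2a_{k+1}^2$. We have $\nu\le0$ before the switch and $\nu\ge0$ after it. By continuity, we can choose the switching time so that $\int\nu=0$.

Consider the adapted drift
$$\tilde b_s=b_s+\nu(s)\,b_{\tau_{k+1}} .$$
It has the same integral as $b$ over the interval. By orthogonality of martingale increments, $\|\tilde b_s\|=a(s)$. Its excess cost is determined by
$$\int_{\tau_{k+1}}^{\tau_k}(a^2-f^2)=a_{k+1}^2\int_{\tau_{k+1}}^{\tau_k}\nu^2 . \tag{12}$$

We have $a_{k+1}\nu=(a-f)(1+O(1/k))$. As $k\to\infty$, the density $\lambda$ is constant on $[a_{k+1},a_k]$ up to a factor $1+o(1)$, uniformly in $Q$. So the switch occurs when $f$ is asymptotically at the midpoint, and (12) equals $(1+o(1))(a_k-a_{k+1})^3\lambda(a_k)/12$. For all $k\ge k_0$ it is at most a constant times this expression.

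On the remaining interval $[t,1]$, where $t=\tau_{k_0}$, set $a=\beta$. Its length is $\delta=O(\beta^{-4})$, so it adds $O(\beta^{-2})$ to $\int a^2$.

To check feasibility, write
$$-B_1=\int_0^t\tilde b_s\,ds-(X_t+B_1-B_t).$$
Multiply by $Z\ge0$ and take expectations. For the second term, apply a rescaled form of (10) conditionally on the path up to $t$, and then Cauchy–Schwarz. We get
$$-\mathbb E[ZB_1]\le\int_0^ta\|Z_s\|\,ds+\delta^{-1/2}\big\|\Lambda(X_t/\sqrt\delta)\big\|\int_t^1\|Z_s\|\,ds .$$
For large $Q$ we have $t\ge1/2$, so the density of $X_t/\sqrt\delta$ is at most $2\sqrt\delta\,\Phi$. The coefficient of the last integral is thus at most $C\delta^{-1/4}\le C'f(t)=C'\beta k_0^{-p}$, with absolute constants $C$ and $C'$. Taking $k_0\ge C'$ proves (1).

For $p=1$, the terms (12) are $O(1/(Q^2k))$. They agree with (11) when $k$ and $Q/k$ are large, so they sum to $(m^2/3+o(1))\ln Q/Q^2$. For $p=3/2$, each term is $O(a_k^{-2}k^{-3})=O(Q^{-3})$. Halving the two sums completes the proof of Theorem 3. ∎

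## VI. Conclusions

At low load, no stable algorithm improves, to leading order, on a single pass that assigns large weights first and small weights last. To reach the true optimum, the drift of that pass would have to follow the unbounded curve $f$, and a finite alphabet can only approximate it. Under $l_0$ regularization, the gap is to leading order half the squared error of this approximation. Under a concave prior, large weights are too expensive, and a gap of at least $9/8$ remains for every $q$.

Two restrictions should be kept in mind. First, we have not determined the threshold at a fixed positive load. Second, Theorem 2(a) assumes stability, which we have not proved for reinforced Max-Sum; in [1] that algorithm is run for a number of iterations that grows with $N$. Proposition 1 bounds its performance unconditionally, and any version of it that goes below $c_*$ at small load must be sensitive to noise.

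## Appendix

### A. Proof of Lemma 4

We use standard facts of Fourier analysis on the cube [15].

**Fixing the seed.** By the first moment bound in Appendix C, w.h.p. every solution has at least $M/(2L)$ non-zero weights. We include this in the definition of success, and pass to a subsequence on which the success probability is at least $2p_0>0$.

Let $\Theta_D(\omega)$ be the Fourier weight of $W/\sqrt N$ above degree $D$. Stability is equivalent to $\lim_D\limsup_N\mathbb E\Theta_D=0$. Choose $D_k$ with $\limsup_N\mathbb E\Theta_{D_k}<4^{-k}$. Then choose $k_N\to\infty$ so slowly that $\mathbb E\sum_{k\le k_N}2^k\Theta_{D_k}\le1$.

The seeds with success probability at least $p_0$ have mass at least $p_0$. For one of them the sum is at most $1/p_0$. Fixing that seed gives a deterministic stable algorithm.

**Grouping the rows.** Fix $\eta>0$. For a large constant $D$, the degree-$D$ truncation $P$ of $W$ satisfies $|W-P|\le\eta\sqrt N/2$, except with probability $p_0/4$.

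The row influences $\mathbb E|P-\mathbb E_\mu P|^2$ sum to at most $I_0=Dw_+^2N$. Put the at most $n$ rows of influence above $I_0/n$ in $G_0$. Distribute the others greedily into $G_1,\dots,G_n$, each of total influence at most $2I_0/n$.

Let $P_j$ be the average of $P$ over the rows in $G_j$. Bonami's inequality gives $\mathbb E|P-P_j|^4\le9^D(2I_0/n)^2$. For a large constant $n$, a union bound shows that with probability at least $p_0/2$ the instance is *good*: the algorithm succeeds, and $|W-P_j|\le\eta\sqrt N$ for all $j\ge1$. Pass to a subsequence on which the fractions $|G_j|/M$ converge.

**Extracting the tree.** Take one copy of $G_0$ and $R'$ independent copies of each other group. Each $x\in[R']^n$ specifies an instance, with output $W^x$. Applying Jensen's inequality once per group shows that all these instances are good with probability at least $(p_0/2)^{(R')^n}$.

On this event, if $x$ and $x'$ differ only in coordinate $j$, they share $P_j$. Hence $|W^x-W^{x'}|\le2\eta\sqrt N$.

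Color each product of $n$ two-element subsets of $[R']$ by the overlaps and the magnitude histograms of its $2^n$ corners, rounded to precision $\zeta$. For large $R'$, the product Ramsey theorem [16] gives sets $X_1,\dots,X_n$ of size $R^n+1$ on which the color is constant. Discard the largest element of each set. On the remaining box, the rounded histogram is constant, and the rounded overlap of $W^x$ and $W^{x'}$ depends only on the signs of the $x_j-x'_j$.

Map a leaf $u$ to the point whose $j$-th coordinate has, in $X_j$, the lexicographic rank of $u|j$. For leaves $u\le v$ with $u\wedge v=j$, the coordinates agree in the first $j$ places and increase in all the others. Their rounded overlap is therefore a number $k_j$ depending only on $j$. Changing one coordinate shows that $|k_j-k_{j-1}|\le2\eta w_++2\zeta$.

There are boundedly many choices of the sets and of the color. For each fixed choice of the sets, the selected instances have the law of the tree. So some fixed values occur on the tree with probability not tending to zero.

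Take a limit point of these values as $R\to\infty$ and $\zeta\to0$. It satisfies (2) for all $R$ and $\zeta$, with $S=k_n$ and $s_j=k_j/S$. The bounds on the $\rho_w$ come from the definition of success.

The normalized squared distance between the averages of $W^v$ below $u|j$ and below $u|(j-1)$ tends to $k_j-k_{j-1}$. That difference is therefore nonnegative, and similarly $k_0\ge0$. Finally $S\ge w_-^2\alpha/(2L)$, so a small enough $\eta$ gives $s_j-s_{j-1}\le1/K$. ∎

### B. Proof of Lemma 5

(i) For a bounded Lipschitz test function, let $\Delta_\mu$ be its value at row $\mu$ minus its mean under the stated Gaussian law. For $\mu\ne\nu$, replace each $V^k$ by $\mathbb E_\mu\mathbb E_\nu V^k$ in both $\Delta_\mu$ and $\Delta_\nu$. The Efron–Stein inequality gives $\sum_\mu\mathbb E|V^k-\mathbb E_\mu V^k|^2\le I(V^k)=o(N^2)$. So the replacement has vanishing effect on average over $\mu,\nu$.

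Given the other rows, the two modified variables are independent, and by the central limit theorem they have mean $o(1)$. Hence the average of the $\Delta_\mu$ tends to zero in $L^2$. The fields have bounded fourth moments, which gives Wasserstein convergence. The argument for columns is the same.

(ii) The entries in row $\mu$ contribute $O(1)$ to $I(Y_\mu(V))$. By orthogonality of the signs in that row, the other entries contribute at most $I(V)/N$. Sum over $\mu$ and use that $F$ is Lipschitz.

(iii) Put $f_{\mu i}=(\mathbb E^iz_\mu)(\mathbb E_\mu V_i)$. Then
$$z_\mu V_i=z_\mu\,\mathbb E_\mu V_i+V_i\,\mathbb E^iz_\mu-f_{\mu i}+(z_\mu-\mathbb E^iz_\mu)(V_i-\mathbb E_\mu V_i).$$
Multiply by $\mathbf A_{\mu i}$ and sum. The first two terms give $\sqrt N\,(z\cdot Y+V\cdot H)$. By Cauchy–Schwarz and Efron–Stein, the last has expected absolute value at most $\sqrt{I(z)I(V)}=O(N^{1.1})$.

Since $f_e$ does not depend on $\mathbf A_e$, the coefficient of $\sum_e\mathbf A_ef_e$ at a set $U$ is $\sum_{e\in U}\hat f_e(U\setminus e)$. Cauchy–Schwarz gives
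$$\mathbb E\Big(\sum_e\mathbf A_ef_e\Big)^2\le\sum_e\big(\mathbb Ef_e^2+I(f_e)\big)=O(N^{2.1}),$$
where we used $I(f_{\mu i})=O(I(z_\mu)+I(V_i))$. Both errors are $o(N^{3/2})$. ∎

### C. Proof of Proposition 1

Each vector is a solution with probability $2^{-M}$, and at most $(eqN/k)^k$ vectors have at most $k$ non-zero entries. For $k=cM/L$ we have $\ln(eqN/k)\sim L$. If $c<\ln2$, the expected number of such solutions therefore vanishes for small $\alpha$. This proves the first assertion.

For the second, use only a magnitude that minimizes $\gamma$, and rescale it and its penalty to $1$. Fix $c>\ln2$ and an odd $k=cM/L+O(1)$. Among the first $N/2$ columns, form $k$ blocks of size $n=\lfloor N/(2k)\rfloor$. Let $\mathcal Z$ count the vectors that have one entry $+1$ per block, are zero elsewhere, and satisfy $AW\ge\kappa\sqrt k$.

Let $\omega_d$ be the Fourier weight at degree $d$ of the constraint imposed by one row, viewed as a function of $k$ signs and divided by its mean. For two vectors sharing $xk$ entries, the normalized joint probability per row is at most $1+\sum_{d\ge1}\omega_dx^d$.

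At $\kappa=0$, the $\omega_d$ with $d\ge1$ are the weights of majority. They sum to $1$, with $\omega_2=0$ and $\omega_1\to2/\pi<\ln2$. Thus
$$\sum_{d\ge1}\omega_dx^d\le x\ln2+(1-\ln2)x^3\le2^x-1 .$$
The second inequality is Jensen's inequality for the Taylor series of $2^x$, whose terms of degree at least $2$ have mean degree $\ln2/(1-\ln2)<3$.

Given $\epsilon>0$, a small enough $\kappa>0$ changes the $\omega_d$ by at most $\epsilon$ in total. The bound per row then becomes $(2e^\epsilon)^x$. For $\ln2+\epsilon<c$ and small $\alpha$, we have $(2e^\epsilon)^{M/k}\le n$. The number of shared entries is $\mathrm{Bin}(k,1/n)$, so
$$\mathbb E\mathcal Z^2/(\mathbb E\mathcal Z)^2\le2^k .$$

Draw $W$ uniformly, and draw $A'$ conditionally on $A'W\ge\kappa\sqrt k$. The law of $A'$ has density $\mathcal Z/\mathbb E\mathcal Z$, so its relative entropy is at most $k\ln2$.

We couple $A'$ to a uniform $A$ row by row, following Marton [17]. Let $d_\mu$ be the total variation distance between the uniform law and the law of row $\mu$ of $A'$ given its earlier rows. The maximal coupling keeps the row or, with conditional probability $d_\mu$, redraws it. The redraw uses fresh randomness and a law bounded by $1/d_\mu$ times the uniform law.

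Hence the deficit $u=(\kappa-AW/\sqrt k)_+$ vanishes on the rows that are kept, and $\mathbb Eu_\mu^4=O(1)$. Pinsker's inequality and the chain rule give $\sum_\mu\mathbb Ed_\mu\le\sqrt{Mk}$. By Cauchy–Schwarz,
$$\mathbb E|u|_M^2=O\big((k/M)^{1/4}\big)=O(L^{-1/4}).$$
The fourth moments also give $\max_\mu u_\mu\le N^{1/3}$ w.h.p.

So (5) holds with probability tending to $1$ as $N\to\infty$ and then $\alpha\to0$. Apply Sec. IV C to the unused half of the columns, with $\beta_2^2=2c$ and $\beta_1=\beta_2/2$. It removes all errors at an arbitrarily small additional cost. ∎
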